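# Gradient-Based Data Deletion from Deep Networks: One Point Can Rewrite Every Layer but the First

Claude

*Autonomous unpublished manuscript*

## Abstract

Many deletion methods fine-tune a trained model on the points to be deleted, using altered labels or reversed gradients. For linear models, Izzo et al. (2021) showed that such updates are confined to the span of the deleted feature vectors, and that their projective residual update is the most accurate of them. We ask what the same updates can do to a deep network. For fully connected GELU and SiLU networks of any depth and widths, we prove that, outside a null set of parameters, the span restriction on the first layer is the only restriction. This holds even for a single deleted point, for which gradient flow is confined to a curve. If $N$ is the dimension left free by the restriction, then $20N$ gradient steps suffice and $N$ are necessary. The best gradient-based update therefore projects in the first layer and agrees with retraining in every other layer.

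## 1 Introduction

When a person asks to be removed from a trained model, the cheapest response is to fine-tune on that person's data alone. One may ascend the loss on the deleted points, or descend it after changing their labels. Neither approach touches the remaining data. To assess this family of methods, we need to know which models it can produce.

Izzo et al. (2021) answered this for linear regression. They define a *gradient-based update* as any finite sequence of gradient steps, and consider those that use the deleted feature vectors with freely chosen labels. Such an update moves the parameters within the span of the $k$ deleted vectors. Their projective residual update (PRU) is the projection of the exact update onto that span, so it is optimal in the class. For neural networks, they suggest applying it to the last layer.

We ask what happens when all layers are trained. One restriction clearly survives: each first-layer neuron can move only within the span of the deleted inputs. Many more might be expected, especially when $k=1$. In that case only one direction is available at each moment, and the label determines only how far to move along it.

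We show that for the GELU and SiLU activations there are generically no others. The result describes what these updates can reach. It does not give a fast deletion algorithm, because the labels depend on the target and we do not bound their size or precision.

**Summary of contributions.**

- We determine, up to a null set, the networks reachable by gradient-based updates, for every depth, all widths and every $k\ge1$.
- We determine the number of steps required up to a factor of 20. The upper bound does not depend on the distance to the target.
- We identify the optimal gradient-based deletion, which extends the optimality theorem for the PRU to deep networks.

## 2 Notation and Problem Setup

- $x_1,\dots,x_k\in\mathbb R^d$ are the deleted feature vectors, assumed linearly independent. A constant coordinate can supply a first-layer bias.
- The network has $L\ge1$ hidden layers of widths $m_1,\dots,m_L$, and $m_{L+1}=1$. It computes
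$$z^{(1)}=W^{(1)}x,\qquad h^{(l)}=\sigma(z^{(l)}),\qquad z^{(l+1)}=W^{(l+1)}h^{(l)}+b^{(l+1)},\qquad f(x;\theta)=z^{(L+1)}.$$
The vector $\theta$ lists all weights and biases.
- $\theta^{\rm full}$ and $\theta^{\setminus k}$ are the parameters trained with and without the deleted points.
- $\mathcal T$ is the space of parameter changes whose first-layer rows lie in $\mathrm{span}(x_1,\dots,x_k)$. The other layers are unrestricted, so
$$N:=\dim\mathcal T=km_1+\sum_{l=1}^{L}m_{l+1}(m_l+1).$$
- The symbol $\circ$ denotes the entrywise product. A *null set* has Lebesgue measure zero.

**Assumption.** The activation $\sigma$ is real analytic, $\sigma(0)=0$, and $\sigma'(\zeta)=0$ for some $\zeta$. The numbers
$$\sigma_0=\sigma(\zeta),\qquad \sigma_1=\sigma'(0),\qquad \sigma_2=\sigma''(\zeta)$$
are nonzero. Finally, $\sigma$ is definable in an o-minimal expansion of the real field.

The last condition is a standard tameness property, used only in Appendix F. Appendix G verifies the assumption for GELU and SiLU.

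We use the class of updates of Izzo et al., with $f$ in place of a linear predictor. A *gradient-based update* is a finite sequence of gradient steps on losses $\sum\frac12(f(\bar x;\theta)-\bar y)^2$, where each $\bar x$ is a deleted vector and each $\bar y$ is any real number. A step on one point has the form
$$\theta\mapsto\theta+t\,\nabla_\theta f(x_i;\theta).\tag{1}$$
We call $t$ its *size*. With any fixed learning rate $\alpha>0$, the label $\bar y=f(x_i;\theta)+t/\alpha$ produces size $t$. Thus every real size is available.

## 3 Methods

We recall the methods that belong to this class.

**Projective residual update.** The PRU labels the deleted points with the predictions of the retrained linear model. It returns $\theta^{\rm full}+\mathrm{proj}_{\mathrm{span}(x_1,\dots,x_k)}(\theta^{\setminus k}-\theta^{\rm full})$.

**Ascent and relabeling.** Gradient ascent on the deleted points and descent on incorrect labels are common baselines for networks (Golatkar et al., 2020; Graves et al., 2021). With plain gradient steps, both are gradient-based updates.

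**Gradient flow.** These methods are often analyzed in continuous time. For one deleted point, every label schedule then stays on a single integral curve of $\nabla_\theta f(x_1;\cdot)$. Table 1 shows how much this approximation misses.

*Table 1: Dimension of the set reachable with one deleted point, from a generic start.*

| Linear model | Network, gradient flow | Network, gradient steps (Theorem 1) |
|:-:|:-:|:-:|
| $1$ | $1$ | $N$ |

## 4 The Reach of Gradient-Based Updates

The construction rests on three observations.

First, a layer whose preactivations all equal $\zeta$ passes no gradient backward. We call such a layer *parked*. The layers above it behave as a shallower network with a fixed input.

Second, if the output weights and the last hidden activations are all nearly zero, large steps magnify their small deviations. This lets us give the output weights any values.

Third, if one output weight is enormous, tiny steps train only the subnetwork feeding the corresponding neuron. That subnetwork has one hidden layer fewer, which permits induction on depth.

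Algorithm 1 outlines the resulting schedule for one deleted point. The appendices prove that suitable step sizes exist.

> **Algorithm 1: Steering with one deleted point (outline)**
>
> 1. Park layers $1,\dots,L-1$, one neuron per step.
> 2. Bring the last hidden layer and the output weights close to zero.
> 3. For each neuron of layer $L$, make its output weight large, rewrite its incoming weights, and reset the output weights.
> 4. Make one output weight large, and recursively steer the subnetwork below it.
> 5. Take one large step to the target.

**Theorem 1.** *There is a null set $Z$ of parameters such that, for all $\theta,\theta'\notin Z$, the following are equivalent.*

1. *$\theta'$ is a gradient-based update of $\theta$.*
2. *$\theta'-\theta\in\mathcal T$.*
3. *$\theta'$ is reached exactly from $\theta$ by at most $20N$ steps of the form (1).*

*The set $Z$ meets every translate of $\mathcal T$ in a null subset of that translate. For every $\theta$, the updates that use fewer than $N$ per-example gradients form a null subset of $\theta+\mathcal T$.*

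The proof is in Appendix F. The deleted vectors need no property beyond linear independence. In particular, any single nonzero input can set every parameter above the first layer.

To apply the theorem to deletion, define
$$\theta^{\rm res}=\theta^{\rm full}+\mathrm{proj}_{\mathcal T}(\theta^{\setminus k}-\theta^{\rm full}).$$
This applies the PRU formula to each first-layer neuron and copies all other layers from $\theta^{\setminus k}$.

**Corollary 2.** *Every gradient-based update $\theta^{\rm approx}$ of $\theta^{\rm full}$ satisfies*
$$\|\theta^{\setminus k}-\theta^{\rm res}\|\le\|\theta^{\setminus k}-\theta^{\rm approx}\|.$$
*Suppose both models are trained on analytic losses by fixed finite schedules of gradient steps with learning rate $\eta$, from a common random initialization that has a density. Then for all $\eta$ outside a discrete set, $\theta^{\rm res}$ is almost surely a gradient-based update of $\theta^{\rm full}$ with at most $20N$ steps.*

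*Proof.* Every update lies in $\theta^{\rm full}+\mathcal T$, which gives the inequality.

Both $\theta^{\rm full}$ and $\theta^{\rm res}$ are analytic functions of $\eta$ and the initialization $\theta_0$, and both equal $\theta_0$ when $\eta=0$. Their Jacobian determinants in $\theta_0$, evaluated at $\theta_0=0$, are therefore nonzero for $\eta$ outside a discrete set. For such $\eta$, both maps are local diffeomorphisms almost everywhere, so the preimages of $Z$ are null. Apply Theorem 1. ∎

Most of the work goes into the following statement about one point. Its step bound is uniform over the two open sets, and this uniformity later turns approximate reachability into exact reachability.

**Theorem 3.** *Let $k=1$. For any two nonempty open subsets $U,U'$ of a translate of $\mathcal T$, some sequence of at most $10N$ steps starts in $U$ and ends in $U'$.*

The proof occupies Appendices A–E.

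### 4.1 Large steps are necessary

**Proposition 4.** *Let $k=1$ and $|\sigma''|\le B$. A step with $|t|\,B\,\|x_1\|^2\,|\partial f/\partial h^{(1)}_\mu|<1$ preserves the sign of $z^{(1)}_\mu-\zeta$.*

*Proof.* The step changes $z^{(1)}_\mu$ by $t\|x_1\|^2\sigma'(z^{(1)}_\mu)\,\partial f/\partial h^{(1)}_\mu$, and $|\sigma'(z)|\le B|z-\zeta|$. ∎

Schedules that obey this bound for every $\mu$ thus remain in one of $2^{m_1}$ regions.

Some condition on the activation is also necessary. With ReLU, a first-layer neuron that is inactive on all deleted points never moves, so Theorem 1 fails on an open set.

### 4.2 Extension to the logistic loss

Under the logistic loss, a step with label $\bar y\in\{0,1\}$ has size $t=\alpha(\bar y-p)$, where $p\in(0,1)$ is the predicted probability. Every real size is again available if the learning rate can vary. Theorem 1 therefore holds for descent with binary labels. It also holds for a mixture of ascent and descent with the *true* labels.

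## 5 Evaluation Metrics

We consider the two criteria used by Izzo et al.

**$L^2$ distance.** Let $P$ be the orthogonal projection onto the span of the deleted vectors. In the setting of Corollary 2, the smallest attainable distance to the retrained network is exactly
$$\big\|(W^{(1),\setminus k}-W^{(1),\rm full})(I-P)\big\|_F.$$
The other layers contribute nothing. A stronger impossibility result must restrict something further, such as the step sizes or the information used to choose the labels.

**Feature injection test.** This test adds a feature that is nonzero only on the deleted points, then checks whether its weights are removed. Since $x_1$ has that feature, $\theta^{\rm full}+\mathcal T$ contains networks with zero weights on it and arbitrary upper layers. If $\theta^{\rm full}\notin Z$, gradient-based updates come arbitrarily close to all of them.

Consequently, a near-perfect score places no constraint on the upper layers, even when accompanied by a verified log of steps on the deleted points. An auditor who relies on such a log must also restrict its step sizes or labels.

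## 6 Related Work

The class of updates and the projection formula are due to Izzo et al. (2021). Influence and Newton updates (Koh and Liang, 2017; Guo et al., 2020) use curvature from the remaining data and fall outside this class. Melamed et al. (2025) prove guarantees for gradient ascent on linear predictors and two-layer ReLU networks, and Mavrothalassitis et al. (2025) exhibit its failures. Those results concern particular schedules.

The closest structural results use Lie brackets. Marcotte et al. (2023) count conservation laws of gradient flow in this way, a program continued in *Beyond Homogeneity* (arXiv:2612.50600). Zhao et al. (2025) describe invariant manifolds as unions of orbits of the fields $\nabla_\theta f(x;\cdot)$, with $x$ ranging over all inputs, and classify them for generic two-layer networks. With one input there is only one field, and all its brackets vanish. Theorem 1 covers that case at every depth, is global, and has a step count of optimal order.

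Liu et al. (2021) steer a learner by synthesizing labels for inputs drawn from a pool. They prove convergence rates under convexity and give heuristics for networks. Thudi et al. (2022) and Dixit et al. (2025) study forging, in which different data reproduce a given gradient step. Here the input is fixed and only the labels vary.

It is known that finite steps can reach more than flows. Jakubczyk and Sontag (1990) develop the accessibility theory of discrete-time systems. Tie et al. (2010) exhibit bilinear systems with one control that are controllable outside a null set, and Kunin et al. (2021) show that finite learning rates break conservation laws. To our knowledge, no earlier result steers a deep network globally with a single example.

## 7 Conclusion

For deep GELU and SiLU networks, the span restriction behind the PRU survives in the first layer and generically nowhere else. One deleted point suffices to reach almost everything it allows, in a number of steps proportional to the dimension. Our proof uses a critical point of the activation, so it does not cover tanh, sigmoid or softplus. It also leaves open how large and how precise the labels must be.

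## A Conventions and the effect of two large steps

In Appendices A–E there is one deleted point $x$. Put $\rho=\|x\|$ and write $W^{(1)}=ux^\top/\rho+W^\perp$ with $W^\perp x=0$. The matrix $W^\perp$ neither moves nor affects $f(x;\theta)$, so we discard it. Then $z^{(1)}=\rho u$, and a step is $\theta\mapsto\theta+t\nabla F(\theta)$ with $F=f(x;\cdot)$. All statements are proved for all widths and all $\rho>0$.

A *path* is a finite sequence of steps. It is *regular* if each step has an invertible Jacobian $I+t\nabla^2F$ at the point where it is taken. We use two facts repeatedly.

**(F1)** The endpoints of regular $n$-step paths starting in an open set form an open set. Every path becomes regular after an arbitrarily small change of its step sizes, because the product of the determinants is analytic in the sizes and equals 1 when they vanish.

**(F2)** Let $\Psi(p,\epsilon)$ be analytic, and let $\Psi(\cdot,0)$ have an invertible Jacobian at $p_0$. If $q_\epsilon\to\Psi(p_0,0)$ as $\epsilon\to0$, then for small $\epsilon$ there are $p_\epsilon\to p_0$ with $\Psi(p_\epsilon,\epsilon)=q_\epsilon$ and invertible Jacobian. This is the implicit function theorem.

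Write $\theta=(\vartheta,a,c)$, where $a$ and $c$ are the output weights and bias. Let $m=m_L$, $z(\vartheta)=z^{(L)}$ and $J=Dz$. A step is
$$\vartheta^+=\vartheta+J^\top\big(t\,a\circ\sigma'(z)\big),\qquad a^+=a+t\sigma(z),\qquad c^+=c+t.\tag{2}$$

Let $\vartheta\oplus y$ be the result of shifting $b^{(L)}$ (or $u$, if $L=1$) so that $z$ increases by $y$. The existence of this shift shows that $J$ has rank $m$. It also shows that each level set $M_y=\{\vartheta:z(\vartheta)=y\}$ is the graph of an analytic function of the other coordinates. Define
$$E_y:M_y\times\mathbb R^m\to\mathbb R^{\dim\vartheta},\qquad E_y(\vartheta,v)=\vartheta+J(\vartheta)^\top v.$$
The rows of $J$ span the normal space of $M_y$. Hence $E_y$ is nonsingular wherever $v=0$. It is also onto, since every point has a nearest point on $M_y$.

**Lemma 5.** *Let $E_0$ be nonsingular at $(\vartheta_0,v)$, and let $c_0,a^*,c^*$ be arbitrary. Every neighborhood of $(\vartheta_0,0,c_0)$ contains the start of a regular two-step path to $(E_0(\vartheta_0,v),a^*,c^*)$.*

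*Proof.* Put $s=c^*-c_0$. Start at $(\vartheta\oplus\epsilon^2Y,\ \epsilon^2A,\ c)$ with $\vartheta\in M_0$, and take sizes $s-1/\epsilon$ and $1/\epsilon$. By (2), after the first step the hidden parameters are $\vartheta+O(\epsilon)$, and
$$z=-\epsilon\sigma_1JJ^\top A+O(\epsilon^2),\qquad a=-\epsilon\sigma_1Y+O(\epsilon^2).$$
The endpoint of the second step therefore extends analytically to $\epsilon=0$, where it equals
$$\big(E_0(\vartheta,-\sigma_1^2Y),\ -\sigma_1^2JJ^\top A,\ c+s\big).$$
This map of $(\vartheta,Y,A,c)$ attains the target at $\vartheta=\vartheta_0$, $Y=-v/\sigma_1^2$, $c=c_0$ and a suitable $A$. Its Jacobian there is block triangular and invertible.

Apply (F2). The starting points tend to $(\vartheta_0,0,c_0)$. For $\epsilon\neq0$, the variables $(\vartheta,Y,A,c)$ are coordinates for the starting point, so the path is regular. ∎

## B One hidden layer

**Proposition 6.** *If $L=1$, every point is the endpoint of a regular path of $4m+2$ steps starting in any given nonempty open set.*

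*Proof.* Put $\gamma=\rho^2$. A step acts separately on each neuron's preactivation and output weight, by
$$\psi_t(z,a)=\big(z+\gamma ta\sigma'(z),\ a+t\sigma(z)\big).$$
Its Jacobian determinant is
$$\Delta_t(z,a)=1+\gamma ta\sigma''(z)-\gamma t^2\sigma'(z)^2.$$
The origin is fixed. Call a step at $(z,a)$ *good* if $\Delta_t(z,a)\ne0$ and $\Delta_t(0,0)=1-\gamma t^2\sigma_1^2\ne0$.

We first show that four good steps lead from any nonempty open subset of the plane to the origin. At each stage, the endpoints of good paths form an open set.

**Step 1.** Choose $(z,a)$ with $a\sigma'(z)\neq0$. The size $t=(\zeta-z)/(\gamma a\sigma'(z))$ moves $z$ to $\zeta$, and
$$\Delta_t=1+\frac{(\zeta-z)\sigma''(z)}{\sigma'(z)}-\frac{(\zeta-z)^2}{\gamma a^2}.$$
For fixed $z$, this step is good for all but finitely many $a$. The endpoints therefore include an interval of points $(\zeta,a)$.

**Step 2.** The size $t=-a/\sigma_0$ sends $(\zeta,a)$ to $(\zeta,0)$, with $\Delta_t=1-\gamma a^2\sigma_2/\sigma_0$. This is again good for all but finitely many $a$. The endpoints now include a neighborhood of $(\zeta,0)$.

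**Steps 3 and 4.** The sizes $-\lambda$ and $\lambda$ send $(z,0)$ to $(z-\gamma\lambda^2\sigma(z)\sigma'(z),\,0)$. Since $\sigma\sigma'$ has a simple zero at $\zeta$, for large $\lambda$ this is the origin for some $z=\zeta+O(\lambda^{-2})$. The two determinants are $1+O(\lambda^{-2})$ and $-\gamma\lambda^2\sigma_0\sigma_2+O(1)$, so both steps are good.

Now suppose the regular endpoints for the whole network include a point whose first $j-1$ neurons are at the origin. They then include a product neighborhood of that point. Apply the four steps to neuron $j$. The earlier neurons stay at the origin, with nonzero determinants.

For each $t$ we have $\Delta_t(\zeta,0)=1$, so by analyticity $\psi_t$ is a local diffeomorphism on a dense open set. The later neurons can thus be placed within their neighborhoods so that their determinants are nonzero too.

After $4m$ steps, the regular endpoints include a point $(0,0,c_0)$. Here $E_0(0,v)=\rho v$, so Lemma 5 reaches every target in two more steps. ∎

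## C Parking layers

Let $\Pi_j$ be the set on which layers $1,\dots,j$ are parked, and let $\Pi_0$ be the whole space. Write $R^{(l)}=[W^{(l)}\ b^{(l)}]$ for $l\geq 2$. Put $\bar h_j=(\sigma_0,\dots,\sigma_0,1)\in\mathbb R^{m_j+1}$ for $j\geq 1$, and $\bar h_0=\rho$.

For $1\le j<L$, the set $\Pi_j$ is an affine subspace on which layers $1,\dots,j$ receive zero gradient. The remaining layers form the *reduced network*, which has $L-j$ hidden layers and input $\bar h_j$. Thus $\Pi_j$ is the product of the state space of the reduced network and a space of *frozen coordinates*. The latter consist of layers $1,\dots,j$ and the component $R^\perp$ of $R^{(j+1)}$ whose rows are orthogonal to $\bar h_j$.

The vectors $y^{(l)}=z^{(l)}-\zeta\mathbf 1$, for $l\le j$, are coordinates transverse to $\Pi_j$.

**Lemma 7.** *Let $G$ be analytic and depend on layers $1,\dots,j+1$ only through $z^{(j+1)}$. The map $\theta\mapsto\theta+\nabla G$ preserves $\Pi_j$. At a point of $\Pi_j$, its derivative acts diagonally on the transverse coordinates. It fixes $y^{(l)}$ for $l<j$ and multiplies $y^{(j)}_\mu$ by*
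$$1+\sigma_2\|\bar h_{j-1}\|^2\big(W^{(j+1)\top}v\big)_\mu,\qquad v=\partial G/\partial z^{(j+1)}.\tag{3}$$

*Proof.* By backpropagation,
$$\partial G/\partial z^{(j)}=\sigma_2\,y^{(j)}\circ W^{(j+1)\top}v+O(\|y\|^2).$$
Each lower layer contributes another factor $\sigma'(z^{(l)})=O(\|y\|)$, so the layers below $j$ move by $O(\|y\|^2)$. The update of layer $j$ changes $z^{(j)}$ by $\|\bar h_{j-1}\|^2\,\partial G/\partial z^{(j)}+O(\|y\|^2)$. ∎

**Lemma 8.** *A regular path of the reduced network is regular in the full network for all frozen coordinates outside a finite union of hyperplanes.*

*Proof.* The Jacobian of each step is invertible along $\Pi_j$, so only the factors (3), with $G=tF$, need checking. The vector $v$ depends only on the reduced path.

The matrix $W^{(j+1)}$ is the sum of a term determined by that path and the first $m_j$ columns of $R^\perp$. Those columns are unconstrained. Each factor is therefore a nonconstant affine function of them if $v\neq0$, and equals 1 if $v=0$. ∎

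An open set that meets $\Pi_j$ contains a product of open sets of frozen and reduced coordinates. Lemma 8 thus lets us apply results about regular paths of the reduced network to any such set.

**Lemma 9.** *Let $1\le j<L$. Every nonempty open set contains the start of a regular path of $m_1+\dots+m_j$ steps ending in $\Pi_j$.*

*Proof.* By Lemma 8 and induction, it suffices to treat $j=1$ and $L\ge2$.

Let $\mathcal A$ be the affine subspace on which $z^{(1)}_1=\dots=z^{(1)}_{\mu-1}=\zeta$. Every step preserves $\mathcal A$, and the size
$$t(\theta)=(\zeta/\rho-u_\mu)\big/\partial_{u_\mu}F$$
also sets $z^{(1)}_\mu=\zeta$. We show that this step is defined and regular at one point of $\mathcal A$. By analyticity it is then so on a dense subset of $\mathcal A$. Induction on $\mu$, using (F1), completes the proof.

Write $F=g(z^{(2)},\omega)$, where $\omega$ contains the layers above the second. Fix $(z^{(2)},\omega)$ at which the first and second derivatives $g_1,g_{11}$ with respect to $z^{(2)}_1$ are both nonzero. Such a point exists. Keeping one neuron per layer gives $g=\phi(\epsilon\sigma(z^{(2)}_1))$, where $\phi$ is the $(L-2)$-fold composition of $\sigma$ and $\phi'(0)\neq0$. Take $z^{(2)}_1$ with $\sigma'\sigma''\neq0$ there, and $\epsilon\neq 0$ small.

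Fix a value of $u$ allowed in $\mathcal A$ with $\beta:=\rho\sigma'(z^{(1)}_\mu)\ne0$. Put $W^{(2)}=\lambda e_1e_\mu^\top$, and choose $b^{(2)}$ to keep $z^{(2)}$ fixed. Then $\partial_{u_\mu}F=\lambda\beta g_1$, so $t(\theta)=\tau/\lambda$ for a constant $\tau\ne0$.

As $\lambda\to\infty$, the $(u_\mu,u_\mu)$ entry of $\nabla^2F$ is $\lambda^2\beta^2g_{11}+O(\lambda)$. The rest of that row and column is $O(\lambda)$, and all other entries are $O(1)$. Hence
$$\det\big(I+t(\theta)\nabla^2F\big)=\lambda\tau\beta^2g_{11}+O(1),$$
which is nonzero for large $\lambda$. ∎

## D Simulating a shallower network

Let $L\ge2$ and fix an open set $U$. Let $\mathcal F_n$ be the interior of the set of $\vartheta$ such that $(\vartheta,a,c)$ is reachable from $U$ in $n$ steps for *every* $(a,c)$.

For $\nu\le m$, a *$\nu$-step* is a map $\vartheta\mapsto\vartheta+s\nabla z_\nu(\vartheta)$. It is an ordinary step of the subnetwork with output $z_\nu$, which has $L-1$ hidden layers. It leaves the other rows of $R^{(L)}$ unchanged. A path of $\nu$-steps is *usable* if:

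- it is regular;
- $\sigma'(z_\nu)\neq0$ at the start of each step;
- it ends in $M_{\zeta e_\nu}$.

**Lemma 10.** *Suppose a usable path of $n'$ $\nu$-steps leads from $\vartheta_1\in\mathcal F_n$ to $\vartheta_2$, and $E=E_{\zeta e_\nu}$ is nonsingular at $(\vartheta_2,v)$. Then $E(\vartheta_2,v)\in\mathcal F_{n+n'+1}$.*

*Proof.* By regularity, the hypotheses persist under small changes of $(\vartheta_2,v)$ in $M_{\zeta e_\nu}\times\mathbb R^m$. Since $E$ is open there, it is enough to reach $(E(\vartheta_2,v),a^*,c^*)$ for an arbitrary given $(a^*,c^*)$. We work backward, in the shifted coordinates
$$a=\tilde a-\sigma_0e_\nu/\epsilon,\qquad c=\tilde c-1/\epsilon.$$

**The last step.** Take size $1/\epsilon$ at $(\vartheta\oplus y,\tilde a,\tilde c)$, where $\vartheta\in M_{\zeta e_\nu}$ and
$$y_\nu=\epsilon^2Y_\nu,\quad\tilde a_\nu=A_\nu,\qquad y_\mu=\epsilon A_\mu,\quad\tilde a_\mu=\epsilon Y_\mu\quad(\mu\ne\nu).$$
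By (2), the endpoint extends analytically to $\epsilon=0$. There it equals $(E(\vartheta,w),a^+,\tilde c)$ in the unshifted coordinates, with
$$w_\nu=-\sigma_0\sigma_2Y_\nu,\quad a^+_\nu=A_\nu,\qquad w_\mu=\sigma_1Y_\mu,\quad a^+_\mu=\sigma_1A_\mu.$$
This map of $(\vartheta,Y,A,\tilde c)$ attains the target at $\vartheta=\vartheta_2$ and $w=v$, with an invertible Jacobian. By (F2), the target has a preimage $q_\epsilon$ for all small $\epsilon\neq0$. In the shifted coordinates,
$$q_\epsilon\to(\vartheta_2,\ a^*_\nu e_\nu,\ c^*).$$

**The earlier steps.** Replace each $\nu$-step of size $s$ by a step of the full network with size
$$t=-\frac{\epsilon s}{\sigma_0\,\sigma'(z_\nu)},$$
evaluated at the current point. Then $t\,a\circ\sigma'(z)=se_\nu+O(\epsilon)$, while $\tilde a$ and $\tilde c$ change by $O(\epsilon)$.

Near the given path, the composition of these steps is analytic in $(\vartheta,\tilde a,\tilde c,\epsilon)$. At $\epsilon=0$ it applies the $\nu$-steps to $\vartheta$ and fixes $(\tilde a,\tilde c)$, so its Jacobian is invertible. By (F2), $q_\epsilon$ has a preimage whose hidden parameters tend to $\vartheta_1$. For small $\epsilon$ they lie in $\mathcal F_n$. That preimage is then reachable in $n$ steps, however large its output weights are. ∎

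We also need a way to meet the conditions on $z_\nu$.

**(F3)** Suppose a regular path of $\nu$-steps ends sufficiently close to a given point with $z_\nu=\zeta$. Shift $b^{(L)}_\nu$ by the same small amount along the whole path. This changes no gradient. Since the zeros of $\sigma'$ are isolated, we can make $\sigma'(z_\nu)\neq0$ at every point of the path, including the endpoint.

Because $\nabla z_\nu\ne0$, one further small $\nu$-step gives $z_\nu=\zeta$. It is regular because it is small. If layer $L-1$ was parked at the endpoint, these adjustments alter only row $\nu$ there.

## E Proof of Theorem 3

Define $n_1=4m_1+2$ and
$$n_L=n_{L-1}+4m_L(m_{L-1}+1)+4m_L+6.$$
We prove the following by induction on $L$.

> $(*)$ If an open set $U$ meets $\Pi_{L-1}$, then $n_L$ steps lead from $U$ to any nonempty open set $U'$.

Proposition 6 gives the case $L=1$. For $L\ge2$, write $\vartheta=(\ell,R)$, where $\ell$ contains layers $1,\dots,L-1$ and $R=R^{(L)}$ has rows $r_1,\dots,r_m$. Then $z=R\hat h(\ell)$, where $\hat h(\ell)=(h^{(L-1)},1)$. Call $\ell$ parked if all its layers are parked. In that case $\hat h(\ell)=\bar h$, where $\bar h=\bar h_{L-1}$.

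**Step 1: Freeing the output layer.** On $\Pi_{L-1}$, the reduced network has one hidden layer. By Proposition 6 and Lemma 8, a regular path of $4m+2$ steps leads from $U$ to a point $(\vartheta_0,0,c_0)$ with $\vartheta_0=(\ell,R)$, $\ell$ parked and $R\bar h=0$.

Lemma 5 applies at every $(\vartheta,v)\in M_0\times\mathbb R^m$ near $(\vartheta_0,0)$, and $E_0$ is open there. Hence $\vartheta_0\in\mathcal F_{4m+4}$.

**Step 2: Rewriting one row.** Suppose $(\ell,R)\in\mathcal F_n$, with $\ell$ parked and $R\bar h=0$. Fix $\nu$ and a row $r$ orthogonal to $\bar h$. We claim that there are a parked $\ell'$ and a matrix $R'$ with the following properties.

- $R'\bar h=0$, row $\nu$ of $R'$ is as close to $r$ as we wish, and the other rows equal those of $R$.
- $(\ell',R'+w\bar h^\top)\in\mathcal F_{n+4m_{L-1}+4}$ for every $w\in\mathbb R^m$ outside finitely many hyperplanes. None of these hyperplanes contains $0$ or is parallel to $e_\nu$.

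Put $\beta=\zeta/\|\bar h\|^2$ and $\kappa=\sigma_2\|\bar h_{L-2}\|^2$. The first $m_{L-1}$ entries of a row orthogonal to $\bar h$ are unconstrained. We may therefore perturb $r$ so that those entries of $r+\beta\bar h$ all differ from $0$ and from $1/(\kappa\beta)$.

On $\Pi_{L-2}$, the subnetwork with output $z_\nu$ reduces to one hidden layer. Proposition 6, with Lemma 8 if $L>2$, gives a regular path of $4m_{L-1}+2$ $\nu$-steps with the other rows equal to those of $R$. It starts in $\mathcal F_n$ and ends with $\ell'$ parked and row $\nu$ equal to $r+\beta\bar h$. At that endpoint $z=\zeta e_\nu$.

Apply (F3). We obtain a usable path of $4m_{L-1}+3$ steps ending at
$$\vartheta_2=(\ell',\ R'+\beta e_\nu\bar h^\top),$$
where $R'$ has the first required property.

On parked points, $E_{\zeta e_\nu}$ is the affine bijection $(\ell,R,v)\mapsto(\ell,R+v\bar h^\top)$. By Lemma 7 with $G=v\cdot z$, it is nonsingular at $(\vartheta_2,v)$ whenever
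$$1+\kappa(W^\top v)_\mu\neq0\quad\text{for all }\mu,$$
where $W$ is the layer-$L$ weight matrix of $\vartheta_2$.

Put $w=v+\beta e_\nu$. Since $W_{\nu\mu}\neq0$, each condition excludes a hyperplane that is not parallel to $e_\nu$. Since $W_{\nu\mu}\ne1/(\kappa\beta)$, none excludes $w=0$. Lemma 10 proves the claim.

**Step 3: Preparing the rows for the target.** Let $M=M_{\zeta e_m}$ and $E=E_{\zeta e_m}$. The map $E$ is onto. By analyticity it is nonsingular on a dense open set, because it is nonsingular at $v=0$. Likewise, $\bar h\cdot\hat h(\ell)\neq0$ on a dense open set, because this holds for parked $\ell$.

We can therefore choose $v^*,a^*,c^*$ and a nonempty open set $O\subseteq M$ such that, for all $\vartheta=(\ell,R)\in O$,
$$(E(\vartheta,v^*),a^*,c^*)\in U',\qquad E\text{ is nonsingular at }(\vartheta,v^*),\qquad\bar h\cdot\hat h(\ell)\neq0.$$
Fix $(\ell^*,R^*)\in O$ and put $h^*=\hat h(\ell^*)$. Write $R^*=R^\circ+w^*\bar h^\top$ with $R^\circ\bar h=0$.

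Apply Step 2 for $\nu=1,\dots,m$, taking $w=0$ between applications. This produces $R'$ as close to $R^\circ$ as we wish. In the last application, take
$$w_\nu=-\frac{r'_\nu\cdot h^*}{\bar h\cdot h^*}\qquad(\nu<m),$$
and choose $w_m$ to avoid the excluded hyperplanes.

Let $\bar R$ consist of the first $m-1$ rows of $R'+w\bar h^\top$. Then $\bar Rh^*=0$. For $\nu<m$ we have $r^*_\nu\cdot h^*=0$, so $w_\nu\to w^*_\nu$ as $R'\to R^\circ$. We may thus assume that $(\ell^*,\bar R,r^*_m)\in O$.

Put $n=4m+4+m(4m_{L-1}+4)$. The set $\mathcal F_n$ contains a product $U_1\times U_2$ of open sets. Here $U_2$ is a neighborhood of $\bar R$, and $U_1$ is a set of pairs $(\ell,r_m)$ that includes one with $\ell$ parked.

**Step 4: The recursive call.** The set $U_1$ meets $\Pi_{L-2}$, so $(*)$ applies to the subnetwork with output $z_m$. It gives a path of $n_{L-1}$ $m$-steps from $U_1$ to an arbitrarily small neighborhood of $(\ell^*,r^*_m)$, a point at which $z_m=\zeta$. Make the path regular by (F1), and apply (F3).

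The first $m-1$ rows do not affect this path. Adjust their biases so that $z_\nu=0$ at the endpoint for every $\nu<m$. Since $\bar Rh^*=0$, the adjustment tends to zero as the endpoint approaches $(\ell^*,r^*_m)$. The adjusted rows can therefore be kept in $U_2$, and the endpoint in $O$.

We now have a usable path of $n_{L-1}+1$ steps from $\mathcal F_n$ to $O$. By Lemma 10, $U'$ is reached in $n+n_{L-1}+2=n_L$ steps. This proves $(*)$.

**Step 5: Counting.** For a general $U$, first use Lemma 9 and (F1) to reach an open set that meets $\Pi_{L-1}$. For $2\le l\le L$, put $P_l=m_l(m_{l-1}+1)$. Then $P_l\ge2m_l\ge2$, so $n_l-n_{l-1}\le9P_l$. The total number of steps is at most
$$\sum_{l<L}m_l+n_L\le5m_1+2+\tfrac{19}{2}\sum_{l=2}^LP_l\le10N.\qquad∎$$

## F Proof of Theorem 1

The first-layer gradient at $x_i$ is an outer product with $x_i$, so statement 1 implies statement 2. Statement 3 implies statement 1 by definition.

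For the lower bound, fix the sequence of mini-batches of feature vectors. The endpoint is a smooth function of one scalar per example gradient. With fewer than $N$ scalars, its image is null in $\theta+\mathcal T$, and there are finitely many such sequences.

It remains to prove that statement 2 implies statement 3. The component of $\theta$ orthogonal to $\mathcal T$ has no effect on the steps, so we work in $\mathcal T$.

**Step 1: Reaching open sets.** Write $W^{(1)}=\sum_iu_ix_i^\top$. A step on $x_i$ changes only $u_i$ and the upper layers. With the other $u_j$ fixed, these form the one-point system of Appendix A, up to an affine change of coordinates.

In that system, at most $4m_1+2$ steps lead from any nonempty open set to a point whose $z^{(1)}$ lies in a prescribed nonempty open set. For $L=1$ this is Proposition 6.

For $L\ge2$, park the first layer in $m_1$ steps by Lemma 9. Each entry of $q=\partial F/\partial h^{(1)}$ is an analytic function on $\Pi_1$ that is not identically zero, as the choice of $g$ in that lemma shows. By (F1), we may take all entries nonzero at the endpoint. From the nearby point with $z^{(1)}=\zeta\mathbf1+\epsilon Y$, a step of size $1/\epsilon$ gives
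$$z^{(1)}=\zeta\mathbf 1+\rho^2\sigma_2\,q\circ Y+O(\epsilon).$$
Since $Y$ is arbitrary, this proves the claim.

Now let $U,U'\subseteq\mathcal T$ be nonempty and open, and shrink $U'$ to a product set. For $i=1,\dots,k-1$, use steps on $x_i$ to bring $u_i$ into its factor of $U'$. By (F1), after each stage we have an open set of endpoints with $u_1,\dots,u_i$ in their factors. Finish by applying Theorem 3 to $x_k$. The number of steps is at most
$$(k-1)(4m_1+2)+10\big(N-(k-1)m_1\big)\le10N.$$

**Step 2: Reaching points exactly.** Let $\mathcal G\subseteq\mathcal T\times\mathcal T$ be the set of pairs joined by $10N$ steps, with zero sizes allowed. By Step 1, $\mathcal G$ is dense.

We use two standard properties of an o-minimal expansion of the real field (van den Dries, 1998). Definability is preserved by differentiation, composition, finite unions, complements and projections. Also, by cell decomposition, a definable set with empty interior is null.

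The set $\mathcal G$ is a finite union of images of definable maps, one for each sequence of $10N$ indices. Its complement is therefore definable with empty interior, and hence null.

Let $Z_0$ consist of those $\theta\in\mathcal T$ for which at least one of
$$\{\xi:(\theta,\xi)\in\mathcal G\},\qquad\{\xi:(\xi,\theta)\in\mathcal G\}$$
fails to have full measure. By Fubini's theorem, $Z_0$ is null. For $\theta,\theta'\notin Z_0$, almost every $\xi$ satisfies both $(\theta,\xi)\in\mathcal G$ and $(\xi,\theta')\in\mathcal G$. This gives a path of $20N$ steps from $\theta$ to $\theta'$. Take $Z=Z_0+\mathcal T^\perp$. ∎

## G Verification for GELU and SiLU

Both activations have the form $\sigma(z)=zS(z)$, where $S$ is the standard normal or the logistic distribution function. They are analytic, with $\sigma(0)=0$ and $\sigma'(0)=1/2$. Each is negative on $(-\infty,0)$ and tends to zero at $-\infty$. Each therefore has a minimum at some $\zeta<0$, with $\sigma(\zeta)<0$.

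Put $\chi=S'/S$, so that $\sigma'=S\cdot(1+z\chi)$. In both cases $S$ is strictly increasing and log-concave, so $\chi>0$ and $\chi'\le0$. Hence
$$\sigma''(\zeta)=S(\zeta)\big(\chi(\zeta)+\zeta\chi'(\zeta)\big)>0.$$

Finally, Wilkie (1999) proved that the real field expanded by all Pfaffian functions defined on the whole space is o-minimal. The exponential function and the normal distribution function are Pfaffian on $\mathbb R$, so both activations are definable in that structure. ∎
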